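\documentclass[a4paper,12pt,reqno]{amsart}

\usepackage{amssymb,tikz,hyperref}
\usepackage[square,comma,numbers]{natbib}

\def\ci{\!\perp\!}
\newcommand{\be}{{\bar e}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title[]{Sharp Bounds and Sensitivity Analysis of the Causal Effect Under Arbitrary MNAR Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We derive sharp bounds for any contrast between the two potential outcome probabilities when a categorical confounder is missing not at random. The missingness mechanism may be outcome-independent, unrestricted, or outcome-dependent to a degree set by the analyst. Although the problem is not convex, the bounds for the usual contrasts can be computed in polynomial time. The problem becomes NP-hard if the outcome has three values.
\end{abstract}

\maketitle

\begin{figure}[t]
\begin{tikzpicture}[inner sep=1mm]
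\node at (0,0) (E) {$E$};
\node at (4,0) (D) {$D$};
\node at (2,3) (U) {$U$};
\node at (2,1) (R) {$R$};
\path[->] (E) edge (D);
\path[->] (U) edge (E);
\path[->] (U) edge (D);
\path[->] (U) edge[dashed] (R);
\path[->] (E) edge[dashed] (R);
\path[->] (D) edge[dashed] (R);
\end{tikzpicture}
\caption{Unrestricted missingness of the confounder. Deleting the edge from $D$ to $R$ gives outcome-independent missingness.}\label{fig:graph}
\end{figure}

\section{Introduction}\label{sec:introduction}

We study the effect of a binary exposure $E$ on a binary outcome $D$ in the graph in Figure \ref{fig:graph}. The confounder $U$ has $K$ categories, and it is recorded if $R=0$ and missing if $R=1$. Since $U$ may affect its own missingness, it is missing not at random (MNAR) \cite{Mohan}. The mechanism is called outcome-independent if $R \ci D | E,U$. The effect is then recoverable under a rank condition \cite{Ding,Yang}, but this condition fails for a binary outcome whenever $K>2$.

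The closest work to ours is \cite{Pena}. It bounds any contrast between the potential outcome probabilities under outcome-independent missingness, and it shows that its bounds are not sharp. It also raises two questions about the unrestricted mechanism. The first is to find bounds or a sensitivity analysis method for it. The second concerns the work \cite{HM2000}, which gives sharp bounds for the risk difference within each category of $U$. Turning these into sharp bounds for the population risk difference is stated as an open problem in \cite{Pena}. The difficulty is that the categories compete for the same incomplete cases, and that these cases change both the risks and the weights in the adjustment formula.

Some general methods also bear on the problem. The work \cite{HM2006} writes bounds under incomplete data as mathematical programs, which may be non-convex. The work \cite{Duarte} approximates sharp bounds in discrete causal models by branch and bound. These methods come with no polynomial guarantee on the running time as $K$ grows. The work \cite{Li} uses non-linear programs for a different observation scheme, where the marginal distribution of the confounder is known. More recently, the work \cite{Zuo} identifies conditional effects when the missingness of the covariates is outcome-independent, and shows numerically that the average effect may remain unidentified. The work \cite{Fankhauser} characterizes sharp sets for the parameters of regression models with arbitrarily missing covariates.

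Our results are the following.
\begin{itemize}
\item Under outcome-independent missingness, we replace the bounds in \cite{Pena} with sharp ones in closed form (Theorem \ref{th:oi}). This case is elementary.
\item Under unrestricted missingness, we give the sharp bounds for the risk difference and the risk ratio (Theorem \ref{th:free}). This solves the open problem above.
\item Our main result covers a sensitivity model that contains both mechanisms. For any contrast, each sharp bound is attained by a distribution in which all but five categories follow an explicit rule (Theorem \ref{th:main}). It follows that the bounds for the usual contrasts can be computed to accuracy $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$ (Theorem \ref{th:poly}).
\item Unless $\mathrm{P}=\mathrm{NP}$, no such algorithm exists for a ternary outcome, or if our one condition on the sensitivity parameters is dropped (Theorem \ref{th:hard}).
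\end{itemize}
The idea that few blocks of a separable non-convex program need special treatment goes back to the Shapley--Folkman lemma \cite{Aubin,Udell}. There it bounds a duality gap, whereas here we obtain the exact optimum.

Section \ref{sec:bounds} treats the two extreme mechanisms, and Section \ref{sec:SA} treats the sensitivity model. Both end with examples. Section \ref{sec:discussion} discusses limitations, and the appendix proves the two computational results.

\section{Bounds}\label{sec:bounds}

As in \cite{Pena}, we read the graph as a non-parametric structural equation model with independent errors, and we assume that $p(D,E,U,R=0)>0$. The observed distribution consists of
\[
a_{ed}(u)=p(D=d,E=e,U=u,R=0), \qquad q_{ed}=p(D=d,E=e,R=1).
\]
The unknowns are $w_{ed}(u)=p(D=d,E=e,U=u,R=1)$. Omitting the index $d$ means summing over it, e.g., $a_e(u)=a_{e0}(u)+a_{e1}(u)$. We write $\be=1-e$.

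Call $w$ a \emph{completion} if $w \geq 0$ and $\sum_u w_{ed}(u)=q_{ed}$ for all $e$ and $d$. Every completion is generated by a model that reproduces the observed distribution, namely the one given by the factorization $p(U)p(E|U)p(D|E,U)p(R|D,E,U)$. Let $D_e$ be the potential outcome under $E=e$. In any such model,
\begin{equation}\label{eq:adjust}
\theta_e=p(D_e=1)=\sum_u p(D=1|E=e,U=u)\,p(U=u).
\end{equation}

By a \emph{contrast} we mean a continuously differentiable function $C(\theta_1,\theta_0)$ on $(0,1)^2$ with $\partial C/\partial\theta_1>0>\partial C/\partial\theta_0$. The risk difference, risk ratio, odds ratio and odds difference are contrasts. The \emph{sharp bounds} are the minimum and maximum of $C$ over the completions that the assumed mechanism allows. These completions always form a polytope below, so the bounds and all the values between them are attained. It suffices to study upper bounds. Lower bounds follow by swapping the labels of $E$ and using the contrast $-C(\theta_0,\theta_1)$.

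We start with outcome-independent missingness. Let $\pi_e(u)=a_{e1}(u)/a_e(u)$ and $s_e=q_{e1}/q_e$. Let $m^*(e)$ and $M^*(e)$ be the smallest and the largest of the numbers
\begin{align*}
&\pi_e(u) && \text{if } \pi_\be(u)=s_\be,\\
&\frac{(\pi_\be(v)-s_\be)\,\pi_e(u)+(s_\be-\pi_\be(u))\,\pi_e(v)}{\pi_\be(v)-\pi_\be(u)} && \text{if } \pi_\be(u)<s_\be<\pi_\be(v),
\end{align*}
where $u$ and $v$ range over the categories. If there are no such numbers, then the data refute outcome independence. If $q_\be=0$, then set $m^*(e)=M^*(e)=0$.

\begin{theorem}\label{th:oi}
Under outcome-independent missingness, the possible values of $(\theta_1,\theta_0)$ form the rectangle $[LB(1),UB(1)]\times[LB(0),UB(0)]$, where
\[
LB(e)=p(D=1,E=e)+\sum_u \pi_e(u)a_\be(u)+q_\be\, m^*(e)
\]
and $UB(e)$ is the same with $M^*(e)$ in place of $m^*(e)$. Hence, the sharp bounds for any contrast are $C(LB(1),UB(0))$ and $C(UB(1),LB(0))$.
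\end{theorem}

\begin{proof}
Outcome independence holds if and only if $w_{e1}(u)=\pi_e(u)w_e(u)$ for all $e$ and $u$. The allowed completions are thus given by two separate choices, one for each $e$, of a vector $w_e \geq 0$ with
\begin{equation}\label{eq:system}
\sum_u w_e(u)=q_e, \qquad \sum_u \pi_e(u)w_e(u)=q_{e1}.
\end{equation}
Equation \ref{eq:adjust} becomes $\theta_e=p(D=1,E=e)+\sum_u \pi_e(u)(a_\be(u)+w_\be(u))$. This is affine in $w_\be$ and free of $w_e$, which gives a rectangle. A vertex of the polytope in Equation \ref{eq:system} has at most two non-zero entries. The values of $\sum_u\pi_e(u)w_\be(u)/q_\be$ at the vertices are the numbers listed above.
\end{proof}

Equation \ref{eq:system} is the linear system used for identification in \cite{Ding,Yang}. The bounds in \cite{Pena} ignore its second equality, and so they have $\min_u\pi_e(u)$ and $\max_u\pi_e(u)$ in place of $m^*(e)$ and $M^*(e)$. Suppose that $q_\be>0$ and that $\pi_e$ has a unique minimizer $u^*$. Then our lower bound is strictly larger unless $s_\be=\pi_\be(u^*)$, and similarly for the upper bound. The work \cite{Pena} also considers user-specified limits on $p(U|E,R=1)$. Adding them to Equation \ref{eq:system} still gives a rectangle, with endpoints given by linear programs.

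We now drop outcome independence. Let
\[
n_e(u)=p(E=e,U=u), \qquad b_e(u)=p(D=\be,E=e,U=u).
\]
Then Equation \ref{eq:adjust} reads
\begin{equation}\label{eq:theta}
\theta_1=1-p(D=0,E=1)-A_1, \qquad \theta_0=p(D=1,E=0)+A_0,
\end{equation}
where
\begin{equation}\label{eq:A}
A_e=\sum_u n_\be(u)\,\frac{b_e(u)}{n_e(u)}.
\end{equation}
So every contrast decreases in both $A_0$ and $A_1$.

Fix weights $\gamma_0,\gamma_1>0$ and categories $i_0,i_1$. Place all the incomplete cases with $E=e$ and $D=\be$ in the category $i_e$, and define
\begin{align*}
&b_e(u)=a_{e\be}(u)+q_{e\be}\mathbf{1}[u=i_e], && \sigma_e(u)=a_{ee}(u)+b_e(u),\\
&g_e(u)=\gamma_e b_e(u), && r(u)=\sqrt{g_0(u)/g_1(u)},\\
&\nu(u)=\max\big(\sigma_1(u),\sigma_0(u)/r(u)\big), && f(n)=\sum_{u,e} g_e(u)\,n_\be(u)/n_e(u).
\end{align*}
Let $\delta_1=p(E=1)-\sum_u\nu(u)$ and $\delta_0=p(E=0)-\sum_u r(u)\nu(u)$. If
\begin{equation}\label{eq:cond}
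\delta_1\geq 0 \quad\text{and}\quad \delta_1\min_u r(u)\leq\delta_0\leq\delta_1\max_u r(u),
\end{equation}
then let
\begin{equation}\label{eq:closed}
V(i_0,i_1)=2\sum_u\sqrt{g_0(u)g_1(u)}.
\end{equation}
Otherwise, let $V(i_0,i_1)$ be the minimum of $f(n)$ over a category $k$ and two real numbers $\lambda_0,\lambda_1$, where
\begin{equation}\label{eq:rule0}
n_e(u)=\max\left(\sigma_e(u),\sqrt{\frac{g_e(u)\,\sigma_\be(u)}{\lambda_e+g_\be(u)/\sigma_\be(u)}}\right) \quad\text{for } u\neq k,
\end{equation}
and $n_e(k)=p(E=e)-\sum_{u\neq k}n_e(u)$. A choice of $(k,\lambda_0,\lambda_1)$ is allowed if the denominators are positive and $n_e(k)\geq\sigma_e(k)$ for both $e$.

\begin{theorem}\label{th:free}
Under unrestricted missingness, the minimum of $\gamma_0A_0+\gamma_1A_1$ over all completions is $\min_{i_0,i_1}V(i_0,i_1)$. In particular, the sharp upper bound for the risk difference is
\[
p(D=E)-\min_{i_0,i_1}V(i_0,i_1) \qquad\text{with } \gamma_0=\gamma_1=1.
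\]
The sharp upper bound for the risk ratio is the unique $\kappa>0$ such that
\[
1-p(D=0,E=1)-\kappa\, p(D=1,E=0)=\min_{i_0,i_1}V(i_0,i_1)
\]
with $\gamma_0=\kappa$ and $\gamma_1=1$.
\end{theorem}

\begin{proof}
Fix all the unknowns except the vector $w_{e\be}$, which ranges over a simplex. Then $A_\be$ is affine in it. Moreover, $A_e$ is concave in it, because
\[
b_e(u)/n_e(u)=1-(a_{ee}(u)+w_{ee}(u))/n_e(u).
\]
So we may move $w_{e\be}$ to a vertex without increasing the objective. Doing so for $e=0$ and then for $e=1$ gives $i_0$ and $i_1$. It remains to show that $V(i_0,i_1)$ is the minimum of $f(n)$ subject to $n_e(u)\geq\sigma_e(u)$ and $\sum_u n_e(u)=p(E=e)$.

By the inequality of arithmetic and geometric means, $f(n)$ is at least the right-hand side of Equation \ref{eq:closed}, with equality if and only if $n_0(u)=r(u)n_1(u)$ for all $u$. Such an $n$ is feasible if and only if the numbers $n_1(u)-\nu(u)$ are non-negative, have sum $\delta_1$, and have $r$-weighted sum $\delta_0$. This can be arranged if and only if Equation \ref{eq:cond} holds.

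Suppose that Equation \ref{eq:cond} fails. Take a minimizer with as few strict inequalities $n_e(u)>\sigma_e(u)$ as possible. The constraints are linear, so there are Lagrange multipliers $\lambda=(\lambda_0,\lambda_1)$ such that
\[
G_e(u)=\lambda_e+\frac{g_\be(u)}{n_\be(u)}-\frac{g_e(u)\,n_\be(u)}{n_e(u)^2}\geq 0,
\]
with equality if $n_e(u)>\sigma_e(u)$. Note that
\[
n_0(u)G_0(u)+n_1(u)G_1(u)=\lambda_0n_0(u)+\lambda_1n_1(u).
\]
If $\lambda=0$, then every $G_e(u)$ is zero. This gives $n_0(u)=r(u)n_1(u)$ for all $u$, and thus Equation \ref{eq:cond}. Hence, $\lambda\neq0$.

Suppose that both inequalities are strict in two categories $u$ and $v$. Then the vectors $n(u)=(n_0(u),n_1(u))$ and $n(v)$ are orthogonal to $\lambda$, and so they are parallel. Transferring a multiple of $n(v)$ from $v$ to $u$ changes neither the totals nor $f$. We can continue until an inequality at $v$ becomes an equality, which contradicts our choice of minimizer. Therefore, there is a category $k$ such that at most one inequality is strict at each $u\neq k$.

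Let $u\neq k$. Since $G_e(u)$ decreases in $n_\be(u)$, we have
\[
\lambda_e+\frac{g_\be(u)}{\sigma_\be(u)}-\frac{g_e(u)\,\sigma_\be(u)}{n_e(u)^2}\geq G_e(u)\geq0.
\]
If $n_e(u)>\sigma_e(u)$, then $n_\be(u)=\sigma_\be(u)$ and both relations are equalities. This proves Equation \ref{eq:rule0}, with a positive denominator. Conversely, every allowed $(k,\lambda_0,\lambda_1)$ gives a feasible $n$, so the minimum is $V(i_0,i_1)$.

The last two claims follow from Equation \ref{eq:theta}. For the risk ratio, note that $\max(\theta_1-\kappa\theta_0)$ is strictly decreasing in $\kappa$ and vanishes at $\kappa=\max\theta_1/\theta_0$.
\end{proof}

Thus, the risk difference requires at most $K^3$ searches over two scalars, however large $K$ is. Other contrasts are covered in Section \ref{sec:SA}.

\subsection{Examples}\label{sec:example}

Our first example is the outcome-independent model in \cite[Section 2.1]{Pena}, whose parameters are
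\begin{align*}
&p(U)=(0.4,0.5,0.1), && p(E=1|U)=(0.3,0.1,0.2),\\
&\pi_0=(0.1,0.9,0.7), && p(R=1|E=0,U)=(0.1,0.95,0.85),\\
&\pi_1=(0.8,0.3,0.2), && p(R=1|E=1,U)=(0.2,0.8,0.9).
\end{align*}
The true risk ratio is $0.875$, and the interval reported in \cite{Pena} is $[0.74,1.44]$. Theorem \ref{th:oi} gives $\theta_1\in[0.4648,0.5053]$ and $\theta_0\in[0.548,0.56648]$. So the sharp interval for the risk ratio is $[0.82,0.92]$ to two decimals. It is about seven times narrower, and it shows that the data determine the direction of the effect.

Our second example has $K=2$ and $40\%$ of incomplete cases. For all $e$ and $u$, let
\[
a_{ee}(u)=1/8, \qquad a_{e\be}(u)=1/40, \qquad q_{ee}=1/8, \qquad q_{e\be}=3/40.
\]
Here $\pi_1(u)=5/6$ for both $u$ while $s_1=5/8$, so the data refute outcome independence and the bounds in \cite{Pena} do not apply. We bound the risk difference with Theorem \ref{th:free}.

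If $i_0=i_1$, then $V$ is at least the right-hand side of Equation \ref{eq:closed}, which is $1/4$. If $(i_0,i_1)=(2,1)$, then $r=(1/2,2)$, $\nu=(0.3,0.15)$ and $\delta_0=\delta_1=0.05$. So Equation \ref{eq:cond} holds and $V=1/5$. The remaining pair is symmetric, and $p(D=E)=3/4$. After swapping the labels of $E$, the same computation gives $V\geq3/4$ if $i_0=i_1$ and $V=1/\sqrt2$ otherwise, with $p(D=E)=1/4$. The sharp interval is therefore
\[
[1/\sqrt2-1/4,\;11/20]\approx[0.457,\,0.55].
\]
In comparison, the sharp interval within each category \cite{HM2000} is $[1/9,9/11]\approx[0.11,0.82]$, and so is any weighted average of these intervals. Complete case analysis returns $2/3$, which no missingness mechanism can justify.

Each of our two bounds is attained at a pair of mirror-image completions, whose midpoint has risk difference $1/2$. Hence, the risk difference is neither convex nor concave in the completion.

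\section{Sensitivity Analysis}\label{sec:SA}

We now let the analyst limit how much the incomplete cases may differ from the complete ones. Let $\rho_e(u)=a_{e\be}(u)/a_e(u)$, which is $p(D=\be|E=e,U=u,R=0)$. The analyst specifies sensitivity parameters such that
\[
l_e(u)\leq p(D=\be|E=e,U=u,R=1)\leq h_e(u)
\]
whenever $w_e(u)>0$. We only require that the intervals do not rule out the complete case values, that is
\begin{equation}\label{eq:contain}
0\leq l_e(u)\leq\rho_e(u)\leq h_e(u)\leq1.
\end{equation}
For instance, she may bound the odds ratio between $D$ and $R$ given $E$ and $U$ by $1/\Gamma$ and $\Gamma$, in the style of the models for unmeasured confounding in \cite{Tan}. Then
\[
l=\frac{\rho}{\rho+\Gamma(1-\rho)}, \qquad h=\frac{\Gamma\rho}{\Gamma\rho+1-\rho}.
\]
The choice $\Gamma=1$ is the model in \cite{Pena}, and $\Gamma=\infty$ is unrestricted missingness. One-sided assumptions are covered too.

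The allowed completions are exactly those that can be written as
\[
w_e(u)=x_e(u)+y_e(u), \qquad w_{e\be}(u)=l_e(u)x_e(u)+h_e(u)y_e(u),
\]
where $z=(x,y)$ lies in the polytope $P$ defined by $z\geq0$ and the four equalities
\begin{equation}\label{eq:P}
\sum_u\big(x_e(u)+y_e(u)\big)=q_e, \qquad \sum_u\big(l_e(u)x_e(u)+h_e(u)y_e(u)\big)=q_{e\be}.
\end{equation}
The polytope is non-empty if and only if $q_e\min_u l_e(u)\leq q_{e\be}\leq q_e\max_u h_e(u)$ for both $e$. This is the feasible region of the sensitivity parameters, and we assume from now on that they lie in it.

Let $c_e(u)=a_e(u)(\rho_e(u)-l_e(u))\geq0$. Given six real numbers $\omega=(\gamma_0,\gamma_1,\lambda_0,\lambda_1,\mu_0,\mu_1)$ with $\gamma_0,\gamma_1>0$, define
\[
N_e(u)=\gamma_e\,c_e(u)\,a_\be(u), \qquad \Lambda_e(u)=\lambda_e+\mu_e\,l_e(u)+\gamma_\be\,\rho_\be(u).
\]
We say that the category $u$ \emph{follows} $\omega$ if, for both $e$, we have $y_e(u)=0$ and one of these two cases holds:
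\begin{equation}\label{eq:rule}
x_e(u)=
\begin{cases}
0 & \text{and } N_e(u)\leq a_e(u)^2\Lambda_e(u),\\
\sqrt{N_e(u)/\Lambda_e(u)}-a_e(u) & \text{and } 0<a_e(u)^2\Lambda_e(u)<N_e(u).
\end{cases}
\end{equation}

\begin{theorem}\label{th:main}
Assume Equation \ref{eq:contain}. For any contrast $C$, the sharp upper bound equals the maximum of $C$ over the points of $P$ in which all but at most five categories follow a common $\omega$.
\end{theorem}

\begin{proof}
Every such point is an allowed completion, so we only have to find one that maximizes $C$ over $P$. Take a maximizer $z$ with as few positive coordinates as possible. Call a category \emph{exceptional} if it falls under one of the three cases below. The first case that applies assigns it a direction $v_u$, which involves only positive coordinates of $z$ in that category. We check that $A_0$ and $A_1$ are concave along $v_u$, omitting the argument $u$. We use that
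\begin{equation}\label{eq:ratio}
b_e/n_e=l_e+c_e/n_e \qquad\text{if } y_e=0.
\end{equation}
\begin{itemize}
\item[(a)] $y_e>0$ for some $e$. Let $v_u$ be the unit vector of this coordinate. Along it, the quantity
\[
h_en_e-b_e=(h_e-\rho_e)a_e+(h_e-l_e)x_e
\]
is constant, and it is non-negative by Equation \ref{eq:contain}. So $b_e/n_e=h_e-(h_en_e-b_e)/n_e$ is concave. By Equation \ref{eq:A}, $A_e$ is concave and $A_\be$ is affine.
\item[(b)] $x_e>0$ and $c_e=0$ for some $e$. Let $v_u$ be the unit vector of this coordinate. By Equation \ref{eq:ratio}, $A_e$ is constant, and $A_\be$ is again affine.
\item[(c)] $x_0>0$ and $x_1>0$. Let $v_u$ have the entries $n_0$ and $n_1$ in these two coordinates. By Equation \ref{eq:ratio}, the category contributes $l_en_\be+c_en_\be/n_e$ to $A_e$. The ratio $n_\be/n_e$ is constant along $v_u$, so $A_0$ and $A_1$ are affine.
\end{itemize}

Suppose that there are six exceptional categories. Five homogeneous linear equations in six unknowns have a non-zero solution. So some non-zero linear combination $v$ of the six directions preserves the four equalities in Equation \ref{eq:P} and gives $A_0$ a zero directional derivative at $z$. Changing the sign of $v$ if needed, the directional derivative of $A_1$ is non-positive. The functions $A_0$ and $A_1$ are sums over the categories, so they are concave along $z+\eta v$. Hence, neither exceeds its initial value for $\eta\geq0$. Since $P$ is bounded, we can increase $\eta$ until a positive coordinate reaches zero. This gives a maximizer with fewer positive coordinates, which is a contradiction. So at most five categories are exceptional.

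We next show that the other categories follow a common $\omega$. Let $\gamma_1=\partial C/\partial\theta_1$ and $\gamma_0=-\partial C/\partial\theta_0$, evaluated at the maximizer. By Equation \ref{eq:theta}, $-C$ and $\gamma_0A_0+\gamma_1A_1$ have the same gradient at $z$. The constraints are linear, so there are Lagrange multipliers $\lambda_e$ and $\mu_e$ for the equalities in Equation \ref{eq:P}. In a non-exceptional category $y_0=y_1=0$, and by Equation \ref{eq:ratio} the optimality condition for $x_e$ is
\[
G_e=\lambda_e+\mu_el_e+\gamma_\be\Big(l_\be+\frac{c_\be}{n_\be}\Big)-\frac{\gamma_e\,c_e\,n_\be}{n_e^2}\geq0,
\]
with equality if $x_e>0$. This expression is non-increasing in $n_\be$, and it equals $\Lambda_e-N_e/n_e^2$ at $n_\be=a_\be$. If $x_e=0$, then $\Lambda_e-N_e/a_e^2\geq G_e\geq0$, which is the first case of Equation \ref{eq:rule}. If $x_e>0$, then $x_\be=0$ and $c_e>0$, because the category is not exceptional. Thus, $\Lambda_e=N_e/n_e^2>0$ with $n_e>a_e$, which is the second case.
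\end{proof}

Theorem \ref{th:main} replaces one search in $4K$ variables with $O(K^5)$ searches whose dimension does not depend on $K$. These searches are still non-convex, but they can be solved globally. Let $L$ be the total bit length of the numbers $a$, $q$, $l$ and $h$, which we now take to be rational.

\begin{theorem}\label{th:poly}
Fix a contrast that is a polynomial with rational coefficients divided by a power of $\theta_0\theta_1(1-\theta_0)(1-\theta_1)$. Under Equation \ref{eq:contain}, its sharp bounds can be computed to within $\epsilon\in(0,1]$ by a deterministic algorithm that runs in time polynomial in $L$ and $\log(1/\epsilon)$.
\end{theorem}

The risk difference, risk ratio, odds ratio and odds difference are all of this form. The next theorem shows that both Equation \ref{eq:contain} and the binary outcome are needed.

\begin{theorem}\label{th:hard}
Unless $\mathrm{P}=\mathrm{NP}$, the sharp upper bound for $\mathbb{E}[D_1]-\mathbb{E}[D_0]$ cannot be computed to within $\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$ in either of these settings:
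\begin{itemize}
\item[(i)] $D$ is binary, and $[l_e(u),h_e(u)]$ need not contain $\rho_e(u)$.
\item[(ii)] $D$ takes the values $0$, $1/2$ and $1$, and the missingness is unrestricted.
\end{itemize}
\end{theorem}

Both theorems are proved in the appendix.

\subsection{Example}\label{sec:example2}

We return to the second example in Section \ref{sec:example}, where $\rho_e(u)=1/6$ and $q_{e\be}/q_e=3/8$. Since $h=\Gamma/(\Gamma+5)$, the feasible region is $\Gamma\geq3$. At $\Gamma=3$, Equation \ref{eq:P} forces $x=0$, so that $b_e(u)=3n_e(u)/8-1/32$. The risk difference is then
\[
\frac38+\frac1{32}\sum_u\left(\frac{n_0(u)}{n_1(u)}+\frac{n_1(u)}{n_0(u)}\right), \qquad \frac{3}{20}\leq n_e(u)\leq\frac{7}{20}.
\]
It is smallest when $n_0=n_1$, and largest when the incomplete cases of the two exposure groups lie in different categories. So the sharp interval is $[1/2,23/42]\approx[0.5,0.548]$. The intervals are nested in $\Gamma$, and they widen to $[0.457,0.55]$ at $\Gamma=\infty$. In this example, the conclusion depends little on the value that the analyst chooses.

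\section{Discussion}\label{sec:discussion}

We have obtained sharp bounds for any contrast when a categorical confounder is MNAR, for mechanisms that range from outcome-independent to unrestricted. They are never wider than the bounds in \cite{Pena} under the assumptions of that work, and they remain available when those assumptions fail.

Three limitations should be noted. First, the polynomial in Theorem \ref{th:poly} has a high degree. We offer that theorem as a statement about complexity, and Theorems \ref{th:oi} and \ref{th:free} are the ones meant for direct use. Second, Theorem \ref{th:hard} does not exclude algorithms that are polynomial in $1/\epsilon$. Third, we have taken the observed distribution as known, so sampling variability is not addressed. It would also be useful to extend the results to several confounders with separate missingness indicators.

\section*{Appendix: On the Computation of the Bounds}

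We use two published facts.
\begin{itemize}
\item[(F1)] Let $B$ be a rational matrix, and let $\{z:Bz\leq b\}$ be non-empty. A point that violates each inequality by at most $\delta$ is within sup-norm distance $H_0\delta$ of this set, where $\log H_0$ is bounded by a fixed polynomial in the bit length of $B$ (see \cite{Hoffman} and \cite[Theorem 10.5]{Schrijver}).
\item[(F2)] For a fixed number of real variables, the solvability of a system of strict and weak polynomial inequalities with rational coefficients can be decided in time polynomial in the number of inequalities, their degrees and the bit length of the coefficients \cite[Theorem 1.1]{Renegar}.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{th:poly}]
Let $UB$ be the sharp upper bound. We replace the square roots in Equation \ref{eq:rule} with a rational function and then apply (F2).

\emph{Step 1: Stability.} Equations \ref{eq:theta} and \ref{eq:A} define $\theta_e$ for every $z\geq0$. Let $F(z)=C(\theta_1,\theta_0)$. Let $P_\delta$ be the convex set of the points $z\geq0$ that satisfy Equation \ref{eq:P} to within $\delta$. For $\delta\leq1$, the coordinates of these points are at most $2$ and $n_e(u)\geq2^{-L}$, so the gradient of $\theta_e$ is bounded by $2^{O(L)}$. On $P$, both $\theta_e$ and $1-\theta_e$ are at least $2^{-L}$. By (F1), they are at least $2^{-L-1}$ on $P_\delta$ once $\log(1/\delta)$ exceeds a fixed polynomial in $L$. There, $F$ and its gradient are bounded by $2^{O(L)}$. Using (F1) again, we get an integer $H=2^{\mathrm{poly}(L)}$ such that
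\begin{equation}\label{eq:stable}
|F(z)|\leq H, \quad F(z)\leq UB+H\delta, \quad |F(z)-F(z')|\leq H\|z-z'\|_\infty
\end{equation}
for all $\delta\leq1/H$ and $z,z'\in P_\delta$. We may assume that $\epsilon$ is a power of two, and we set $\delta=\epsilon/(2H)$.

\emph{Step 2: Square roots.} We use a variant of the construction in \cite{Newman}. Let $J$ be the smallest positive integer with $3K\cdot9^{-J}\leq\delta$, and let
\[
\varphi(\xi)=\prod_{j=0}^{L}(2^{-j}+\xi)^{2J}, \qquad \psi(\xi^2)=\xi\,\frac{\varphi(\xi)+\varphi(-\xi)}{\varphi(\xi)-\varphi(-\xi)}.
\]
The last expression is even in $\xi$, so $\psi$ is a rational function. Its degree and the bit length of its coefficients are polynomial in $L$ and $J$. Let $\xi\in[2^{-L},1]$. Every ratio $|2^{-j}-\xi|/(2^{-j}+\xi)$ is at most $1$, and the one with $2^{-j-1}\leq\xi\leq2^{-j}$ is at most $1/3$. Thus, $0\leq\varphi(-\xi)/\varphi(\xi)\leq9^{-J}$, and so
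\begin{equation}\label{eq:sqrt}
\sqrt t\leq\psi(t)\leq\sqrt t+\delta/K \qquad\text{for } t\in[4^{-L},1].
\end{equation}

\emph{Step 3: Enumeration.} The $2K$ quantities $N_e(u)-a_e(u)^2\Lambda_e(u)$ are linear forms in $\omega\in\mathbb{R}^6$. They therefore have $O(K^6)$ sign patterns. These can be listed in polynomial time by adding one form at a time and testing each extension by linear programming. For each pattern, let $I$ be the set of pairs $(e,u)$ with positive sign.

For each such $I$ and each set $S$ of at most five categories, define a point $\tilde z$ as follows. The coordinates of the categories in $S$ are free variables. For $u\notin S$, let $y_e(u)=0$ and
\[
x_e(u)=\begin{cases}\psi\big(N_e(u)/\Lambda_e(u)\big)-a_e(u) & \text{if } (e,u)\in I,\\ 0 & \text{otherwise.}\end{cases}
\]
Given a rational threshold $\tau$, consider the system
\begin{align*}
&\gamma_0,\gamma_1>0, \qquad \tilde z\in P_\delta, \qquad F(\tilde z)\geq\tau,\\
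&0<a_e(u)^2\Lambda_e(u)<N_e(u)\leq\Lambda_e(u) && \text{for } u\notin S \text{ and } (e,u)\in I,\\
&N_e(u)\leq a_e(u)^2\Lambda_e(u) && \text{for } u\notin S \text{ and } (e,u)\notin I.
\end{align*}
It has $O(K)$ inequalities and at most $26$ variables, counting $\omega$. Each inequality is built from sums of $O(K)$ rational functions of polynomial degree, whose denominators are positive under the remaining constraints. Clearing the denominators leaves polynomials whose degrees and coefficient lengths are polynomial in $L$, $J$ and the length of $\tau$. By (F2), we can decide in polynomial time whether any of the $O(K^{11})$ systems is solvable.

\emph{Step 4: Correctness.} If some system is solvable, then $\tau\leq UB+\epsilon/2$ by Equation \ref{eq:stable}. Conversely, take the maximizer $z$ from Theorem \ref{th:main}, with its $\omega$, its exceptional set $S$ and the corresponding $I$. For $u\notin S$ and $(e,u)\in I$, we have $N_e(u)/\Lambda_e(u)=n_e(u)^2\in[4^{-L},1]$. Give the free variables their values in $z$. By Equation \ref{eq:sqrt}, each coordinate of $\tilde z-z$ lies in $[0,\delta/K]$, and the $y$ coordinates are zero. So $\tilde z\in P_\delta$, and $F(\tilde z)\geq UB-\epsilon/2$ by Equation \ref{eq:stable}. Hence, some system is solvable whenever $\tau\leq UB-\epsilon/2$. Bisection over $\tau\in[-H-1,H+1]$ now finds $UB$ to within $\epsilon$ in polynomially many steps.
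\end{proof}

\begin{proof}[Proof of Theorem \ref{th:hard}]
We reduce from \textsc{Partition}, which is NP-complete \cite{Karp}. It asks whether positive integers $k_1,\ldots,k_K$ with sum $T$ have a subset with sum $T/2$. Let $t_u=k_u/T$ and $a_0(u)=a_1(u)=4t_u/11$. In every category, let the mean outcome of the complete cases be $1/2$ among the unexposed and $1/10$ among the exposed. In setting (ii), use the distributions $(1/3,1/3,1/3)$ and $(0.85,0.1,0.05)$ over $(0,1/2,1)$. No unexposed case is incomplete, so $\mathbb{E}[D_0]=1/2$.

In setting (i), let $q_{11}=2/11$, $q_{10}=1/11$, $l_1(u)=0$ and $h_1(u)=1/2$. Then Equation \ref{eq:P} says that $\sum_u x_1(u)=1/11$ and $\sum_u y_1(u)=2/11$. In setting (ii), let the incomplete exposed cases have mass $1/11$ at $D=1$, mass $2/11$ at $D=1/2$ and no mass at $D=0$. Let $x_1(u)$ and $y_1(u)$ be the parts of these two masses in the category $u$.

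In both settings, write $x_1(u)=a_1(u)X_u$ and $y_1(u)=a_1(u)Y_u$. The allowed completions are given by
\[
X_u,Y_u\geq0, \qquad \sum_u t_uX_u=1/4, \qquad \sum_u t_uY_u=1/2.
\]
Expanding the products verifies that
\[
\mathbb{E}[D|E=1,U=u]=\frac{1/10+X_u+Y_u/2}{1+X_u+Y_u}=\frac{2+4X_u+Y_u-\Delta_u}{10},
\]
where
\[
\Delta_u=\frac{(2X_u+Y_u-1)^2+X_uY_u}{1+X_u+Y_u}\geq0.
\]
Let $\Delta=\sum_u t_u\Delta_u$. Since $\mathbb{E}[DE]=12/55$, adjusting for $U$ gives
\[
\mathbb{E}[D_1]=\frac{12}{55}+\frac{4}{11}\sum_u t_u\,\mathbb{E}[D|E=1,U=u]=\frac{19-2\Delta}{55}.
\]

If a subset has sum $T/2$, then let $(X_u,Y_u)=(0,1)$ on it and $(X_u,Y_u)=(1/2,0)$ off it. This completion is allowed and has $\Delta=0$.

Suppose instead that no subset has sum $T/2$, and take any allowed completion. Since $t_u\geq1/T$, we have $\Delta_u\leq T\Delta$ and $1+X_u+Y_u\leq2T$. With $\zeta=T\sqrt{2\Delta}$, it follows that
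\[
|2X_u+Y_u-1|\leq\zeta, \qquad \min(2X_u,Y_u)\leq\sqrt{2X_uY_u}\leq\sqrt2\,\zeta.
\]
So each $Y_u$ is within $3\zeta$ of $0$ or $1$. Rounding the $Y_u$ in $\sum_u k_uY_u=T/2$ gives a subset whose sum is within $3\zeta T$ of $T/2$. Therefore, $3\zeta T\geq1/2$, that is $\Delta\geq1/(72T^4)$.

The sharp upper bound is thus $19/55-1/2$ if the subset exists, and it is smaller by at least $1/(1980T^4)$ otherwise. Computing it to within $\epsilon=1/(4000T^4)$ decides \textsc{Partition}, and $\log(1/\epsilon)$ is polynomial in the input length.
\end{proof}

\end{document}
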